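# Contextual Search without Overdosing: The Sample Complexity of Safe Learning from Binary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many binary queries are needed to learn a personalized threshold, such as a maximum tolerated dose, when queries above the threshold must be rare or absent. Only the threshold is modeled. The noise has median zero, may depend on the context, and has a density known up to a factor $\kappa$. We determine the exponent of the optimal tradeoff between the number of queries and the number of overdoses. For linear thresholds in $d$ dimensions and near-uniform contexts, accuracy $\varepsilon$ with no overdose takes $(d/\varepsilon)^{(\kappa+1)^2/(2\kappa)+o(1)}$ queries, against $(d/\varepsilon)^{2+o(1)}$ without the constraint. For arbitrary context distributions no polynomial bound exists, even for linear thresholds. Nevertheless, every class of finite metric entropy can be learned with no overdose. The optimal sample size is then quasi-polynomial, and we find the leading constant of its exponent. Our algorithms never skip a context, while our lower bounds allow skipping.

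## 1. Introduction

In contextual search, items $i=1,2,\dots$ arrive with contexts $x_i$ and hidden values $u_i=v(x_i)+\xi_i$. A decision-maker may skip an item or post a query $b_i$, and a query reveals only whether $u_i\ge b_i$. Chen, Liu and Wang (2021) asked how many queries it takes to learn $v$. They considered a linear $v$, near-uniform contexts, and median-zero noise with an unknown density bounded above and below. They obtained accuracy $\varepsilon$ from $\tilde O(d^3/\varepsilon^2)$ queries and $\tilde O(d^3/\varepsilon^3)$ contexts, and left open both lower bounds and nonlinear models.

Their algorithm learns by querying on both sides of $v$. In their leading application, and in others, the two sides have very different costs.

**Personalized dose finding:** Here $u_i$ is the largest dose that patient $i$ tolerates, and $v(x_i)$ is the highest acceptable dose for that profile. A query above $v(x_i)$ is an *overdose*. Limiting overdoses is a standard requirement in phase I trials.

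**Load testing:** Here $u_i$ is the load at which a unit with configuration $x_i$ degrades. The operator wants to learn the rated capacity $v$ without running any unit above it.

Our goal is the smallest experiment that learns $v$ within a given budget of overdoses. Two features make this difficult.

1. Only the boundary $v$ is modeled. Patients with the same threshold may react differently to low doses. Responses at a safe dose therefore determine the distance to the boundary only up to the ratio $\kappa$ of the two density bounds.
2. Overdoses are not observed. Doses just above and just below $v(x)$ produce almost the same coin flip.

The table shows our results in their simplest form. It gives the exponent $e$ of the optimal number of queries $\varepsilon^{-e}$, up to a factor $1+o(1)$. The dimension, or the entropy, is taken to grow faster than every power of $\ln(1/\varepsilon)$ and slower than every power of $1/\varepsilon$. We write $\lambda=\ln\frac{\kappa}{\kappa-1}$.

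| Model | Contexts | Overdoses | Exponent |
|---|---|---|---|
| linear | near-uniform | unrestricted | $2$ |
| linear | near-uniform | none | $(\kappa+1)^2/(2\kappa)$ |
| linear | arbitrary | none | $(\ln d)/\lambda$ |
| arbitrary | arbitrary | none | $\ln(1/\varepsilon)/\lambda$ |

The algorithms have three components.

1. A forecaster turns the answers at one dose into a higher dose that is safe for most patients.
2. A randomized ladder stacks such forecasters and uses each rung far less often than the one below. A forecaster's mistakes are then corrected before the next rung is likely to act on one.
3. For linear models with near-uniform contexts, a self-correction step reduces the failure probability $p$ of a dose rule to a higher power of $p$. This removes the need for shrinking cohorts.

### 1.1 Related work

Most work on contextual search minimizes regret (Lobel et al. 2018, Liu et al. 2021, Cosson et al. 2026), including under corrupted or flipped answers (Paes Leme et al. 2022, Sakaue 2026). The pricing loss penalizes high queries more than low ones, but those algorithms still learn by overshooting.

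Overdose constraints in sequential dose finding go back to Eichhorn and Zacks (1973). Babb et al. (1998) and Babb and Rogatko (2001) enforce them through a parametric dose–response model. Safe exploration likewise assumes that the whole response lies in a linear, kernel or other structured class (Sui et al. 2015, Amani et al. 2019, Losalka and Scarlett 2023, Sridharan and Yoo 2024, Dragazis and Pacchiano 2026). Data at low doses can then be extrapolated to the boundary. We model only the conditional median, as in Manski (1985). We know of no earlier sharp bounds for safe learning in this model.

Several of our tools are borrowed.

- The forecaster lets hypotheses that specify only a range of probabilities bet against the forecast, an idea of Kosoy (2017) and Appel and Kosoy (2025). Its update has the form used by Paes Leme et al. (2022).
- Updating on a random subset of rounds comes from label-efficient prediction (Cesa-Bianchi et al. 2005).
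- Self-correction of linear functions is due to Blum et al. (1993).
- Lemma 7 is in the spirit of the sampling theorem of Klartag and Regev (2011). Diakonikolas et al. (2024) prove a related limit on the value of unlabeled data for learning halfspaces.

### 1.2 Paper organization and notations

Section 2 states the model. Section 3 gives the algorithms and theorems, Section 4 the proofs, and Section 5 concludes. Standard facts and two technical lemmas are in the appendix.

All asymptotics are as $\varepsilon\to0$. The constants $c,C,c_x,C_x,\gamma$ below are fixed, and $O(\cdot)$ may depend on them. We write $P_U$ for the uniform law on the unit ball of $\mathbb R^d$, $\mathbb E_U$ for its expectation, and $\ln_+=\max(\ln,0)$.

## 2. Problem Formulation and Assumptions

The pairs $(x_i,\xi_i)$ are i.i.d., and $x_i$ has an unknown law $P_X$. After seeing $x_i$, a possibly randomized policy either skips or chooses a dose $b_i\in[0,1]$ and observes $y_i=\mathbf 1\{v(x_i)+\xi_i\ge b_i\}$. It sees at most $m$ contexts, makes at most $n$ queries, and outputs a function $\hat v$.

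**(A1)** $v$ belongs to a known class $\mathcal V$ of functions with values in $[0,1]$. In the *linear model*, contexts lie in the unit ball of $\mathbb R^d$ and $\mathcal V$ consists of all affine maps from the ball into $[0,1]$.

**(A2)** $c_xP_U\le P_X\le C_xP_U$ for known positive constants. This is assumed only in Theorem 1.

**(A3)** Given $x_i=x$, the noise has median zero and a density on $[-1,1]$ with values in $[c,C]$. The constants $0<c<C$ are known, and $c\le1/8$. The noise law may depend on $x$.

Up to scaling, these follow the assumptions of Chen et al., except that we allow general classes and context-dependent noise. Put
$$\kappa=\frac Cc,\qquad \lambda=\ln\frac{\kappa}{\kappa-1},\qquad \theta=\frac{\kappa-1}{\kappa+1}.$$
By (A3),
$$\Pr[y=1\mid x,b]=\tfrac12+c'\,(v(x)-b)\quad\text{for some }c'=c'(x,b)\in[c,C].\tag{1}$$
Conversely, take any continuous piecewise linear function of $v(x)-b\in[-1,1]$ with slopes in $[c,C]$, values in $[0,1]$, and value $\frac12$ at zero. It is the response curve of some noise satisfying (A3).

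Fix a confidence parameter with $\varepsilon^{o(1)}\le\delta\le\ln^{-2}(1/\varepsilon)$, and an integer $k\ge1$. A policy is an **$(\varepsilon,k)$-learner** if, on every admissible instance, with probability at least $1-\delta$,
$$\|\hat v-v\|\le\varepsilon\qquad\text{and}\qquad\#\{i:b_i>v(x_i)\}<k.$$
Thus $k=1$ means that nobody is overdosed. In Theorem 1 the norm is the supremum over the ball, as in Chen et al. In Theorems 2 and 3 it is the $L^1(P_X)$ norm.

## 3. Dose Escalation with Interval Forecasts

### 3.1 Bracketing the threshold from one dose

The response curves are too rich to learn. By (1), however, each hypothesis about $v$ confines the response probability to an interval. Algorithm 1 learns to forecast a point close to the interval of the true hypothesis.

> **Algorithm 1 (forecaster with tolerance $\zeta$).** Take a $\zeta$-net $\mathcal N$ of $\mathcal V$ in the supremum norm, with $\ln|\mathcal N|\le D$. Start with uniform weights $w_f$ on $\mathcal N$.
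>
> *Forecast at $(x,b)$.* Let $I_f$ be the interval $\{\frac12+c'(v'-b):c'\in[c,C],\ |v'-f(x)|\le\zeta\}$, clipped to $[0,1]$. Let $\psi_f(p)$ be the point of $I_f$ nearest to $p$, minus $p$. Let $\hat p$ be the smallest root in $[0,1]$ of $\sum_fw_f\psi_f(p)=0$. Return
> $$\underline v=b+\frac{\hat p-1/2}{C}-3\zeta,\qquad \overline v=b+\frac{\hat p-1/2}{c}+3\kappa\zeta.$$
> *Update on the answer $y$.* Set $w_f\leftarrow w_f\big(1+\frac12\psi_f(\hat p)(y-\hat p)\big)$.

Fix $f^*\in\mathcal N$ within $\zeta$ of $v$. We say that the forecaster *errs* at $(x,b)$ if $|\psi_{f^*}(\hat p)|>C\zeta$.

**Lemma 1.**
(a) *If the forecaster does not err and $s=v(x)-b\ge0$, then $\underline v\le v(x)\le\overline v$ and $v(x)-\underline v\le(1-1/\kappa)s+6\zeta$.*
(b) *The expected number of updates at which it errs is at most $4D/(C\zeta)^2$.*

### 3.2 A randomized ladder

Let $\eta=1/\ln(1/\varepsilon)$ and $\vartheta=1-1/\kappa+6\eta$, so that $\ln(1/\vartheta)\to\lambda$.

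> **Algorithm 2 (ladder).** Run $J$ forecasters with tolerances $\zeta_0\ge\dots\ge\zeta_{J-1}$ on a common $\zeta_{J-1}$-net. Set
> $$q_0=\tfrac12,\qquad q_{j+1}=q_j\min\Big\{\frac12,\ \frac{\delta k(C\zeta_j)^2}{32JD}\Big\}.$$
> In each round, given a context $x$ and a starting dose $\ell_0$:
> 1. For $j=0,\dots,J-1$, let $\ell_{j+1}$ be the value $\underline v$ of forecaster $j$ at $(x,\ell_j)$, clipped to $[0,1]$.
> 2. Draw rung $j<J$ with probability $q_j$, give dose $\ell_j$, and update forecaster $j$ only. With the remaining probability, give $\ell_0$ and update nothing.

Call a round *faulty* if some forecaster errs in it.

**Lemma 2.** *Suppose that in every round there is a number $W$ with $0\le v(x)-\ell_0\le W$ and $\zeta_j\le\eta\vartheta^jW$ for all $j$. Then $0\le v(x)-\ell_J\le\vartheta^JW$ in every round that is not faulty. Over any horizon, the expected number of overdoses is at most $\delta k/4$. The expected number of faulty rounds is at most*
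$$\bar M=\frac{4JD}{q_{J-1}(C\zeta_{J-1})^2}.$$

### 3.3 Self-correction for near-uniform contexts

An affine function at $x$ is determined by its values at four random points correlated with $x$. We use this to repair a dose rule on most of the set where it fails.

Let $\phi(g)=g/t(g)$ be the increasing radial map that sends $N(0,I_d)$ to $P_U$. Fix $\rho\in(\theta,1)$ and $\beta>0$, and put
$$\bar\alpha=\frac{1+\beta}{\rho(1-\beta)},\qquad \omega=\frac{(\bar\alpha+1)(\kappa-1)}{2\kappa(1-2\beta)},\qquad \chi=\frac{1-\beta}{\rho^2}.$$
Take $\beta$ so small that $\rho\le\frac{1-\beta}{1+\beta}$ and $\omega<1$. This is possible because $\rho>\theta$. It implies $\bar\alpha<1/\theta$ and $\chi>1$.

> **Algorithm 3 (one epoch, from a dose function $\ell$ to $\ell'$).**
> 1. Give the dose $\ell(x)$ to $n'$ patients, updating a fresh forecaster on each. Freeze its weights as they were at the start of a uniformly random one of these rounds. Let $\underline v(x),\overline v(x)$ be its outputs at $(x,\ell(x))$.
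> 2. For $x=\phi(g)$ and an independent $G\sim N(0,I_d)$, put $g_\pm=\rho g\pm\sqrt{1-\rho^2}\,G$, $x_\pm=\phi(g_\pm)$, $\alpha_\pm=t(g_\pm)/(\rho\,t(g))$, and
> $$R=\tfrac14\sum_{\pm}\big[(\alpha_\pm+1)\,\underline v(x_\pm)-(\alpha_\pm-1)\,\overline v(-x_\pm)\big].$$
> 3. Let $\ell'(x)=\sup\{r:\Pr_G[R\ge r]\ge\beta\}$, clipped to $[0,1]$.

Steps 2 and 3 use no queries.

**Lemma 3.** *In the linear model, let $B$ be a set with $P_U(B)\le p$, where $\ln(1/p)=o(d)$. Suppose that outside $B$ we have $\ell\le v$ and the frozen forecaster does not err. Then there is a set $B'$ with $P_U(B')=O(p^\chi)$, outside which $\ell'\le v$, such that*
$$\mathbb E_U\big[(v-\ell')\mathbf 1_{x\notin B'}\big]\le\omega\,\mathbb E_U\big[(v-\ell)\mathbf 1_{x\notin B}\big]+O(\zeta).$$
*The implied constants depend only on $\kappa,\rho,\beta$.*

### 3.4 Sample complexity analysis

**Theorem 1 (linear model, near-uniform contexts).** *Assume (A1)–(A3) in the linear model, with $\ln(1/\varepsilon)=d^{o(1)}$. Let $n_\star=d^2/\varepsilon^2$ and $1\le k\le n_\star$.*

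(i) *There is an $(\varepsilon,k)$-learner with*
$$n=m\le n_\star^{1+o(1)}\,(n_\star/k)^{(\kappa-1)^2/(4\kappa)}.$$

(ii) *For $P_X=P_U$, every $(\varepsilon,k)$-learner with $\ln m=d^{o(1)}$ has*
$$n\ge n_\star^{1-o(1)}\,(n_\star/k)^{(\kappa-1)^2/(4\kappa)}.$$

The next two theorems drop (A2). In both, $1\le k\le\varepsilon^{-2+\gamma}$ for a fixed $\gamma\in(0,2)$.

**Theorem 2 (linear model, arbitrary contexts).** *Let $\ln(1/\varepsilon)=d^{o(1)}$ and $dk\le\varepsilon^{-2}$.*

(i) *There is an $(\varepsilon,k)$-learner with $n=m$ and*
$$\ln n\le(1+o(1))\,\frac{\ln d}{2\lambda}\,\ln\frac{d^2}{k\varepsilon^2}.$$

(ii) *For every $m$ with $\ln m=d^{o(1)}$, there is a context law for which every $(\varepsilon,k)$-learner has*
$$\ln n\ge(1-o(1))\,\frac{\ln d}{2\lambda}\,\ln\frac{1}{k\varepsilon^2\sqrt d}.$$

These two bounds always have the same order. They agree to a factor $1+o(1)$ when $d=\varepsilon^{-o(1)}$.

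**Theorem 3 (arbitrary model and contexts).** *For $D\ge1$, let*
$$\Psi=\frac1\lambda\int_\varepsilon^1\ln_+\!\Big(\frac{D}{kt^2}\Big)\frac{dt}{t}.$$
*In particular, $\Psi=\ln(1/\varepsilon)\ln(D/\varepsilon)/\lambda$ for $k=1$.*

(i) *If $\mathcal V$ has an $(\eta\varepsilon/2)$-net of size at most $e^D$, there is an $(\varepsilon,k)$-learner with $n=m$ and $\ln n\le(1+o(1))\Psi$.*

(ii) *Let $\ln^3(1/\varepsilon)\le D\le\varepsilon^{-O(1)}$ and $\ln m\le e^{D/4}$. There are a class of at most $e^D$ functions and a context law for which every $(\varepsilon,k)$-learner has $\ln n\ge(1-o(1))\Psi$.*

**Remark 1.** Taking $k=n_\star$ in Theorem 1 shows that the unconstrained complexity in this model is $(d/\varepsilon)^{2+o(1)}$, and that it is reached without skipping. Chen et al. (their Remark 3) expected order $\varepsilon^{-3}$ for policies that cannot skip.

**Remark 2.** Taking $d=\lfloor\varepsilon^{-\gamma}\rfloor$ in Theorem 2 shows that no trial of polynomial size can guarantee fewer than $\varepsilon^{-2+\gamma}$ overdoses. The obstruction therefore persists when many overdoses are allowed.

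**Remark 3.** Some limit on $m$ is necessary. Under (A2), with $(d/\varepsilon)^{O(d)}$ contexts, one can query only within distance $\zeta\asymp\varepsilon/\sqrt d$ of the points $0,e_1,\dots,e_d$. At each point, repeatedly estimate the response probability $\hat p$ to within $C\zeta$ and raise the dose by $((\hat p-\frac12)/C-2\zeta)_+$. With high probability this is safe, and it ends within $O(\zeta)$ of $v$ after $O(\ln(1/\zeta))$ steps. Exponentially many contexts thus remove the cost of safety, leaving $\tilde O(d^2/\varepsilon^2)$ queries.

**Remark 4.** The lower bounds hold even if $P_X$ is known. They use context-dependent noise, and we do not claim them for noise independent of $x$. The upper bounds cover both cases. Lemmas 1 and 2 also hold for adaptively chosen contexts.

## 4. Technical Proofs

### 4.1 Proof of results in Sections 3.1 and 3.2

**Proof of Lemma 1.** Each $\psi_f$ is continuous, with $\psi_f(0)\ge0\ge\psi_f(1)$. So the root $\hat p$ exists, and the update keeps the weights positive with sum one.

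(a) For $s\ge0$ we have $I_{f^*}\subseteq\frac12+[cs-2C\zeta,\,Cs+2C\zeta]$. Hence $cs-3C\zeta\le\hat p-\frac12\le Cs+3C\zeta$, which gives all three inequalities.

(b) By (1), the true response probability $p$ lies in $I_{f^*}$, even when the dose is unsafe. Writing $\psi=\psi_{f^*}(\hat p)$, we get $\psi\,(p-\hat p)\ge\psi^2$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, an update raises $\ln w_{f^*}$ by at least $\psi^2/4$ in conditional expectation. The quantity $\ln w_{f^*}$ starts at or above $-D$ and never exceeds $0$. So $\mathbb E\sum\psi^2\le4D$, and the claim follows. ∎

**Proof of Lemma 2.** Suppose that forecasters $0,\dots,j-1$ do not err. Lemma 1(a) and induction give $0\le v(x)-\ell_j\le\vartheta^jW$.

Let $M_j$ count all rounds in which forecaster $j$ errs, whether or not it is updated. The rung is drawn after all forecasts are fixed, so Lemma 1(b) gives
$$q_j\,\mathbb EM_j\le4D/(C\zeta_j)^2.$$
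Summing over $j$ bounds the number of faulty rounds.

An overdose requires that some forecaster $j$ errs and that a rung above $j$ is drawn. Such a rung is drawn with probability at most $2q_{j+1}$. The expected number of overdoses is therefore at most $\sum_j2q_{j+1}\mathbb EM_j\le\delta k/4$. ∎

### 4.2 Proof of Lemma 3

Let $A_0=\{g:|t(g)/\sqrt d-1|>\beta\}$. Since $t(g)=\|g\|/\|\phi(g)\|$ and both norms concentrate, $A_0$ has Gaussian measure $e^{-\Omega(d)}$. So $A=A_0\cup\phi^{-1}(B\cup-B)$ has measure at most $3p$.

Let $B'$ consist of the points $\phi(g)$ for which $g\in A_0$ or $\Pr_G[g_+\in A]\ge\beta/2$. Apply hypercontractivity (Lemma 5(a)) to $\mathbf 1_A$ with $r=1/\beta$, followed by Markov's inequality. This gives $P_U(B')=O(p^\chi)$.

Fix $x\notin B'$, and call $G$ *good* if $g_+,g_-\notin A$. Then $\Pr[G\text{ is not good}]<\beta$. Since $x=\frac12(\alpha_+x_++\alpha_-x_-)$ and $v$ is affine,
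$$v(x)=\tfrac14\sum_\pm\big[(\alpha_\pm+1)v(x_\pm)-(\alpha_\pm-1)v(-x_\pm)\big].$$
For good $G$ we have $1\le\alpha_\pm\le\bar\alpha$. Lemma 1(a) then gives $0\le v(x)-R\le\frac12\sum_\pm F(x_\pm)$, where
$$F(x')=\tfrac{\bar\alpha+1}2(v-\underline v)(x')\mathbf 1_{x'\notin B}+\tfrac{\bar\alpha-1}2(\overline v-v)(-x')\mathbf 1_{-x'\notin B}\ \ge0.$$

Let $r_x$ be the quantile in step 3, before clipping. Because $\Pr[R>v(x)]<\beta$, we have $r_x\le v(x)$. With probability at least $1-2\beta$, $G$ is good and $R\le r_x$. Hence
$$(1-2\beta)(v(x)-r_x)\le\mathbb E_GF(x_+).$$
Clipping only moves $r_x$ toward $v(x)$. Also, $x_+\sim P_U$ when $x\sim P_U$. It therefore remains to bound $\mathbb E_UF$.

By the symmetry of $P_U$, we may replace $-x'$ by $x'$ in the second term of $F$. Outside $B$, put $s=v-\ell$ and $e=v-\underline v$. The definitions in Algorithm 1 give $\overline v-v=(\kappa-1)s-\kappa e+6\kappa\zeta$. The integrand becomes
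$$\tfrac12\big[(\bar\alpha+1)-\kappa(\bar\alpha-1)\big]e+\tfrac12(\bar\alpha-1)(\kappa-1)s+O(\zeta).$$
The coefficient of $e$ is positive because $\bar\alpha<1/\theta$. Substituting $e\le(1-1/\kappa)s+6\zeta$ bounds the integrand by $(1-2\beta)\omega s+O(\zeta)$. ∎

### 4.3 Proof of the upper bounds

**Theorem 1(i).** Let $\zeta=c_1\varepsilon/\sqrt d$ for a small constant $c_1$, so that $D=O(d\ln(d/\varepsilon))$. Starting from $\ell=0$, run $H=\lceil\ln\zeta/\ln\omega\rceil$ epochs of Algorithm 3 with
$$p=(k/n_\star)^{1/(\chi-1)}\,n_\star^{-\beta},\qquad n'=\Big\lceil\frac{16HD}{c_x\,\delta p\,(C\zeta)^2}\Big\rceil=\frac{n_\star^{1+o(1)}}p.$$

By Lemma 1(b) and (A2), the set on which a frozen forecaster errs has expected $P_U$-mass at most $\delta p/(4H)$. With probability at least $1-\delta/2$, this mass is at most $p/2$ in every epoch.

As long as that holds, apply Lemma 3 with $B$ the union of the error set and the previous epoch's $B'$. This is allowed because $O(p^\chi)\le p/2$. The expected number of overdoses until the first failure is $O(Hn'p^\chi)=o(\delta k)$.

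After the last epoch, Lemma 3 and Markov's inequality give $P_U(|\ell-v|>C_1\zeta)\le\frac1{10}$, where $C_1$ does not depend on $c_1$. Output any affine $\hat v$ with $P_U(|\ell-\hat v|>C_1\zeta)\le\frac1{10}$.

Write $\hat v-v=f_0+\langle h,\cdot\rangle$. With $P_U$-probability at least $3/5$, this function is at most $2C_1\zeta$ in absolute value at both $x$ and $-x$. Hence $|f_0|\le2C_1\zeta$ and $P_U(|\langle h,x\rangle|\le2C_1\zeta)\ge3/5$. Lemma 5(d) gives $\|h\|=O(\zeta\sqrt d)$, so the error is at most $\varepsilon$ when $c_1$ is small.

Finally, let $\beta\to0$ and $\rho\to\theta$ sufficiently slowly. Then
$$\frac1{\chi-1}\to\frac{\theta^2}{1-\theta^2}=\frac{(\kappa-1)^2}{4\kappa}.\qquad∎$$

**Theorem 3(i).** Run Algorithm 2 with $\ell_0=0$, $W=1$, $\zeta_j=\eta\vartheta^j$, and the least $J$ such that $\vartheta^J\le\varepsilon/2$. Use $n=\lceil4\bar M/(\delta\varepsilon)\rceil$ rounds. Output the function $x\mapsto\ell_J$ from a uniformly random round.

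By Lemma 2, there are $k$ or more overdoses with probability at most $\delta/4$. The set on which the output is off by more than $\varepsilon/2$ has expected mass at most $\delta\varepsilon/4$. So the $L^1$ error exceeds $\varepsilon$ with probability at most $\delta/2$. Moreover,
$$\ln n\le\sum_{j<J}\ln_+\frac{D}{k\vartheta^{2j}}+O\Big(J\ln\frac J{\eta\delta}+\ln\frac D\varepsilon\Big).$$
The sum is a Riemann sum for $\Psi$ in the variable $\ln t$. The remainder is $o(\Psi)$, because $k\le\varepsilon^{-2+\gamma}$ implies $\Psi=\Omega(\ln(1/\varepsilon)\ln(D/\varepsilon))$. ∎

**Theorem 2(i).** We shorten the ladder by occasionally treating its output as certain. Take $K=O(d\ln(d/\varepsilon))$ from Lemma 6, and the least $J$ with $\vartheta^{2J}\le1/(3K)$. Give every forecaster the tolerance $\eta\vartheta^J\varepsilon/2$.

Maintain a set $V$, initially $\mathcal V$. For a context $x$, let $[\ell_0,\ell_0+W]$ be the range of $f(x)$ over $f\in V$.

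- If $W\le\varepsilon/2$, give the dose $\ell_0$.
- Otherwise call the round *open* and run one round of Algorithm 2. Independently, with probability $q=\delta/(4\bar M)$, intersect $V$ with $\{f:0\le f(x)-\ell_J\le\vartheta^JW\}$.

Stop if $V$ becomes empty. We analyze the process until $v$ first leaves $V$. Up to that time Lemma 2 applies, and $v$ can leave only in a faulty round. So it leaves with probability at most $q\bar M=\delta/4$.

By Lemma 6 there are fewer than $K$ intersections, so the expected number of open rounds is at most $K/q$. Use $n=\lceil4K/(q\delta\varepsilon)\rceil$ rounds, and output $\min_{f\in V}f$ from a uniformly random round. As in the previous proof, overdoses and estimation error contribute at most $\delta/4+\delta/2$ to the failure probability.

Here $D=O(d\ln(d/\varepsilon))$ and $J=(1+o(1))(\ln d)/(2\lambda)$. Each ratio $q_j/q_{j+1}$ is at most $\varepsilon^{-o(1)}d^2/(k\varepsilon^2)$, and $n\le\varepsilon^{-O(1)}/q_{J-1}$. The bound follows. ∎

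### 4.4 A change of measure for the lower bounds

Fix an $(\varepsilon,k)$-learner and a prior $\pi$ on instances $a$ with a common context law. Let $P$ be the joint law of $a$ and the run. Let $Q$ be the law of the run under a reference response curve with values in $[\frac38,\frac58]$.

Let $\Delta_i(a)$ be the response probability in round $i$ under $a$, minus that under $Q$. It is zero if the round is skipped. Let $L_i(a)$ be the likelihood ratio of the answers before round $i$, under $a$ relative to $Q$.

Fix $\Lambda\ge e^2$. Say that $a$ is *alive* at $i$ if fewer than $k$ doses before round $i$ exceeded $v_a$, and $L_1(a),\dots,L_i(a)\le\Lambda$. Define
$$\nu_i(da)=L_i(a)\,\mathbf 1\{a\text{ alive at }i\}\,\pi(da),\qquad Z_i=\int d\nu_i.$$
Then $\nu_i\le\Lambda\pi$. For any $F\ge0$ depending on $a$ and on what is known before the $i$-th answer,
$$\mathbb E_P\big[F\,\mathbf 1\{a\text{ alive at }i\}\big]=\mathbb E_Q\int F\,d\nu_i.\tag{2}$$

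**Lemma 4.** *Let $\sigma\le m+1$ be a random round such that $\{\sigma\le i\}$ is known before the $i$-th answer. Then*

(a) $\displaystyle\mathbb E_Q\sum_{\text{queries }i}\nu_i\{a:b_i>v_a(x_i)\}\le k$;

(b) $\displaystyle P(a\text{ is not alive at }\sigma)\le\delta+\frac5{\ln\Lambda-1}\,\mathbb E_Q\sum_{i<\sigma}\int\Delta_i^2\,d\nu_i$.

*Proof.* At most $k$ overdoses occur while $a$ is alive, so (a) follows from (2).

For (b), death through overdoses has probability at most $\delta$. Let $L$ be the likelihood ratio at the earlier of $\sigma$ and the first round at which $a$ is not alive. Each answer contributes relative entropy at most $5\Delta_i^2$. By the chain rule and (2),
$$\mathbb E_P\ln L\le5\,\mathbb E_Q\sum_{i<\sigma}\int\Delta_i^2\,d\nu_i.$$
Since $z\ln z-z+1\ge0$, we also have
$$\mathbb E_P\ln L=\mathbb E_{\pi\otimes Q}[L\ln L-L+1]\ge(\ln\Lambda-1)\,P(L>\Lambda).\qquad∎$$

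### 4.5 Proof of Theorem 1(ii)

We may assume $m\ge n_\star$. Suppose for a contradiction that, along a sequence of $\varepsilon$,
$$n^{1-\theta^2}k^{\theta^2}\le n_\star^{1-\beta}\quad\text{for a fixed }\beta>0.\tag{3}$$

**The instances.** Let $\pi$ be uniform on the sphere of radius $\sqrt d$. Put $r=4\varepsilon/\sqrt d$ and $v_a(x)=\frac12+r\langle a,x\rangle$. Write $z=\langle a,x\rangle$, $b=\frac12-rs$, and $\bar c=2cC/(c+C)\le\frac14$.

The reference response probability is $\frac12+r\bar cs$. Under $a$ it is $\frac12+rh_z(s)$, where
$$h_z(s)=\bar c(s+z)\ \text{ for }s\le-z,\qquad h_z(s)=\bar cs\ \text{ for }s\ge|z|/\theta,$$
and $h_z$ is linear in between. The middle slope is $\bar c/(1+\theta)=c$ or $\bar c/(1-\theta)=C$, so (A3) holds. A query overdoses exactly when $z<-s$, and
$$|\Delta_i|\le r|z|\,\mathbf 1\{|z|>\theta s\}.\tag{4}$$

**Information requires risk.** Let $\ln\Lambda=d/\ln m$. When $Z_i\ge\frac1{10}$, the probability measure $\mu_i=\nu_i/Z_i$ satisfies $\mu_i\le10\Lambda\pi$. In that case, call $x_i$ *typical* if the conclusion of Lemma 7 holds for $\mu_i$, with a large constant $A$. Let $\sigma$ be the first round at which $Z_i<\frac1{10}$, or $x_i$ is not typical, or $i=m+1$.

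For a query at $i<\sigma$, let $o_i=\mu_i(z<-s)$ be its overdose probability. Put $t_\star=A\sqrt{\ln n_\star}$, and let $s'$ be $s$ clipped to $[0,t_\star]$. Split (4) according to whether $|z|\le t_\star$, and use $z^2\le d$. Lemma 7 gives
$$\int\Delta_i^2\,d\mu_i\le r^2n_\star^{o(1)}\big(e^{-\theta^2s'^2/2}+d\,n_\star^{-A^2/2}\big).$$
It also gives $o_i\ge n_\star^{-o(1)}e^{-s'^2/2}$ when $s\le t_\star$. In all cases, therefore,
$$\int\Delta_i^2\,d\mu_i\le r^2\big(n_\star^{o(1)}o_i^{\theta^2}+n_\star^{1-\theta^2A^2/2}\big).$$

Now sum over the queries before $\sigma$. By (2) we have $\mathbb E_Q\sum Z_i\le n$, and by Lemma 4(a) we have $\mathbb E_Q\sum Z_io_i\le k$. For large $A$, Hölder's inequality and (3) give
$$\mathbb E_Q\sum_{i<\sigma}\int\Delta_i^2\,d\nu_i\le r^2\big(n_\star^{o(1)}n^{1-\theta^2}k^{\theta^2}+1\big)\le d\,n_\star^{-\beta+o(1)}=o(\ln\Lambda).$$

**The learner fails.** By Lemma 4(b), $a$ is alive at $\sigma$ with probability $1-o(1)$. By (2), the probability that $a$ is alive at $\sigma$ and $Z_\sigma<\frac1{10}$ is at most $\frac1{10}$. Each context is independent of the past, so stopping at an atypical context has probability at most $1/m$.

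It remains to consider the event that $a$ is alive at $m+1$. Any two instances within $\varepsilon$ of $\hat v$ satisfy $\|a-a'\|\le\sqrt d/2$, and hence $\langle a,a'\rangle\ge7d/8$. By Lemma 5(c), the instances within $\varepsilon$ of $\hat v$ have prior mass at most $e^{-d/3}$. By (2), the probability of being alive at $m+1$ with an accurate output is at most $\Lambda e^{-d/3}=o(1)$.

So the learner succeeds with probability at most $\frac1{10}+o(1)$, a contradiction. Thus $n^{1-\theta^2}k^{\theta^2}\ge n_\star^{1-o(1)}$, which rearranges to the claim. ∎

### 4.6 Proof of Theorems 2(ii) and 3(ii)

We show that every learner must follow a ladder with shrinking cohorts. Assume $m\ge1/\varepsilon$, and put $\vartheta_0=1-1/\kappa$.

**Hiding a lower threshold.** Write $b=\frac12-s$ and $v(x)=\frac12-z(x)$, where $0\le z\le\frac14$. Use the response probability $\frac12+g_z(s)$, with
$$g_z(s)=\min\{cs,\ C(s-z)\}\ \text{ for }s\ge z,\qquad g_z(s)=c(s-z)\ \text{ for }s<z.$$
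This satisfies (A3). The reference $Q$ is the instance $z\equiv0$. We have
$$|g_z(s)-cs|\le cz,\qquad g_z(s)=cs\ \text{ whenever }z\le\vartheta_0s.\tag{5}$$

**Levels.** We will choose $\Lambda$ and $t_0$ such that
$$2\le\ln\Lambda\le\varepsilon^{-O(1)},\qquad t_0/\varepsilon\to\infty,\qquad t_0\le\min\Big\{\tfrac14,\ \eta^2\sqrt{(\ln\Lambda)/k}\Big\}.\tag{6}$$
Let $t_j=t_0((1-\eta)\vartheta_0)^j$, and let $J$ be the largest index with $\vartheta_0t_J\ge3\varepsilon$. Then $J\to\infty$ and $J=O(\ln(1/\varepsilon))$. Call a query *$j$-deep* if $s<t_j$.

For a small constant $c_0$, define for $j=J,\dots,1$
$$n_J=\frac{c_0}{J\varepsilon^2},\qquad p_j=\frac{20Jk}{n_j},\qquad n_{j-1}=\frac{c_0\min\{\ln\Lambda,\ 1/p_j\}}{J\,p_j\,t_{j-1}^2}.\tag{7}$$
Since $k\le\varepsilon^{-2+\gamma}$, we have $p_J\le1$, and each of the first $O(1)$ steps multiplies $n_j$ by at least $\varepsilon^{-\gamma/2}$. After these steps $1/p_j\ge\ln\Lambda$. From then on, (6) gives
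$$\frac{n_{j-1}}{n_j}=\frac{c_0\ln\Lambda}{20J^2k\,t_{j-1}^2}\ge1.$$
Hence every $p_j$ is at most one, $\ln(1/p_j)=O(\ln^2(1/\varepsilon))$, and
$$\ln n_0\ge\sum_{j=0}^{J-1}\ln\frac{\ln\Lambda}{kt_j^2}-O\big(J\ln J+\ln(1/\varepsilon)\big).\tag{8}$$

**The instances.** Let $T=48\Lambda\ln m$, $N_j=\lceil T/p_j\rceil$ and $S=4JT$. A context is an array of independent bits $X_{j,a}\sim\mathrm{Bernoulli}(p_j)$, for $1\le j\le J$ and $1\le a\le N_j$.

Suppose that the model contains $z\equiv0$, $z\equiv3\varepsilon$, and functions $z_{j,a}$ with values in $[0,\frac14]$ such that
$$t_jX_{j,a}\le z_{j,a}(X)\le t_jX_{j,a}+2\eta\varepsilon\quad\text{whenever }X\text{ has at most }S\text{ ones}.\tag{9}$$

**Claim.** *Every $(\varepsilon,k)$-learner has $n\ge n_0$.*

Suppose that $n<n_0$. Let $\tau$ be the first round at which, for some $j$, the number of $j$-deep queries reaches $n_j$.

*Step 1: some level is reached.* By (5), the instances $z\equiv0$ and $z\equiv3\varepsilon$ differ only on $J$-deep queries. The relative entropy between their runs, stopped before the answer at $\tau$, is $O(n_J\varepsilon^2)=o(1)$. No output is accurate for both, so Pinsker's inequality gives $Q(\tau\le m)\ge\frac12$.

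We can therefore fix $j\ge1$ for which the following event $\mathcal E$ has $Q$-probability at least $1/(2J)$: we have $\tau\le m$, and level $j$ reaches $n_j$ at $\tau$. Let $\pi$ be uniform on the instances $z_{j,a}$, and write $p=p_j$.

*Step 2: all contexts carry about the same risk.* Call the context $X$ of round $i$ *typical* if it has at most $S$ ones and
$$p/4\le\nu_i\{a:X_{j,a}=1\}\le3p.$$
Given the past, the middle term is a sum of independent variables in $[0,\Lambda/N_j]$, with mean $pZ_i$. If $Z_i\in[\frac12,2]$, Chernoff's bound shows that $X$ is atypical with probability at most $3e^{-T/(24\Lambda)}=3m^{-2}$.

Let $\sigma$ be the first round at which $i=\tau$, or $i=m+1$, or $Z_i\notin[\frac12,2]$, or the context is atypical.

*Step 3: the alternatives are not ruled out.* We have $t_j+2\eta\varepsilon\le\vartheta_0t_{j-1}$ and $2\eta\varepsilon\le\vartheta_0t_J$. For $i<\sigma$, (5) and (9) therefore give
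$$|\Delta_i(a)|\le t_{j-1}X_{j,a}\mathbf 1\{(j-1)\text{-deep}\}+\varepsilon\,\mathbf 1\{J\text{-deep}\}.$$
Before $\sigma$ there are fewer than $n_l$ queries that are $l$-deep, for every $l$. By (7),
$$\sum_{i<\sigma}\int\Delta_i^2\,d\nu_i=O(n_{j-1}p\,t_{j-1}^2+n_J\varepsilon^2)=O\Big(\frac{c_0\ln\Lambda}J\Big),$$
$$\sum_{i<\sigma}\Big(\int\Delta_i\,d\nu_i\Big)^2=O(n_{j-1}p^2t_{j-1}^2+n_J\varepsilon^2)=O\Big(\frac{c_0}J\Big).$$

Write $Z_\sigma=1+M-Y$, where
$$M=\sum_{i<\sigma}\int\big(L_{i+1}/L_i-1\big)\,d\nu_i$$
and $Y\ge0$ is the mass removed when instances cease to be alive. Under $Q$, the summands of $M$ are martingale differences with conditional variance at most $5(\int\Delta_i\,d\nu_i)^2$. So $\mathbb E_QM^2=O(c_0/J)$. By (2) and Lemma 4(b),
$$\mathbb E_QY=P(a\text{ is not alive at }\sigma)\le\delta+O(c_0/J).$$
Since $\delta J\to0$, a small enough $c_0$ gives
$$Q\big(Z_\sigma\notin[\tfrac12,2]\big)\le16\,\mathbb E_QM^2+4\,\mathbb E_QY\le\frac1{8J}.$$

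*Step 4: too many overdoses.* Combine Steps 1–3 with $3/m\le1/(8J)$. With $Q$-probability at least $1/(4J)$, the event $\mathcal E$ holds and every context through round $\tau$ is typical.

By (9), a $j$-deep query at such a context is an overdose for every $a$ with $X_{j,a}=1$. Lemma 4(a) now yields
$$k\ge\frac1{4J}\cdot n_j\cdot\frac p4=\frac54k.$$
This contradiction proves the claim.

**Theorem 3(ii).** Take $z_{j,a}=t_jX_{j,a}$, $\ln\Lambda=D/4$, and the largest $t_0$ allowed by (6). The class has
$$2+\sum_jN_j\le\exp\big(D/2+O(\ln^2(1/\varepsilon))\big)\le e^D$$
members. The sum in (8) is a Riemann sum for $\Psi$. It omits only a range of $\ln t$ of length $O(\ln\ln(1/\varepsilon))$ on which the integrand is positive. So $\ln n_0\ge(1-o(1))\Psi$. ∎

**Theorem 2(ii).** Take $\Lambda=e^2$ and $t_0=\varepsilon\sqrt d/\ln^6m$. These satisfy (6), because $dk\le\varepsilon^{-2}$ and $\ln m=d^{o(1)}$. Both $S$ and $\ln\sum_jN_j$ are $O(\ln^2m)$.

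By Lemma 5(c), there are unit vectors $e_{j,a}\in\mathbb R^d$ whose pairwise inner products are at most $\iota=O(\ln m/\sqrt d)$ in absolute value. Map an array with at most $S$ ones to
$$x=\frac1S\sum_{j,a}X_{j,a}\,e_{j,a},$$
and map every other array to $0$. Then $\|x\|\le1$. Define the affine functions
$$z_{j,a}(x)=St_j\langle e_{j,a},x\rangle+\eta\varepsilon.$$

Since $St_0\iota\le\eta\varepsilon$, condition (9) holds. Since $St_0=o(1)$, each $\frac12-z_{j,a}$ belongs to the linear model, and $z_{j,a}\in[0,\frac14]$ on the support of the context law. Showing the learner $X$ in place of $x$ can only help it, so the claim applies.

Finally, $J=(1-o(1))(\ln d)/(2\lambda)$. The average summand in (8) is
$$\ln\frac2{k\,t_0t_{J-1}}=(1+o(1))\ln\frac1{k\varepsilon^2\sqrt d}=\Omega(\ln(1/\varepsilon)).$$
The remainder in (8) is thus of lower order, and the theorem follows. ∎

## 5. Conclusions

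When only the threshold is modeled, an overdose budget changes the exponent of the sample complexity of contextual search. The cost is polynomial for linear models with near-uniform contexts, and quasi-polynomial in general. In the dimensions considered here, skipping polynomially many contexts does not change these exponents.

Three questions remain. Our forecaster keeps a weight for every point of a net, and we do not know whether Theorem 1 can be attained in polynomial time. The constants in Theorem 2 differ when $d$ is a power of $1/\varepsilon$. The value of skipping between the range of Theorem 1 and that of Remark 3 is also undetermined.

## Appendix. Some technical lemmas

**Lemma 5 (standard facts).**

(a) *(Nelson 1973.) Let $T_\rho f(g)=\mathbb Ef(\rho g+\sqrt{1-\rho^2}\,G)$ with $G\sim N(0,I_d)$. Under the Gaussian measure, $\|T_\rho f\|_{1+(r-1)/\rho^2}\le\|f\|_r$ for $r>1$.*

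(b) *(Lévy's inequality; see Ledoux 2001. The law $P_U$ is a projection of the uniform law on the unit sphere of $\mathbb R^{d+2}$.) If $F$ is $L_0$-Lipschitz, then $P_U(|F-\operatorname{med}F|>t)\le2e^{-dt^2/(2L_0^2)}$.*

(c) *If $a$ is uniform on the sphere of radius $\sqrt d$, then $\mathbb Ee^{\langle h,a\rangle}\le e^{\|h\|^2/2}$. By a union bound, there exist $N\ge2$ unit vectors with pairwise inner products at most $3\sqrt{(\ln N)/d}$ in absolute value.*

(d) *A coordinate of $x\sim P_U$ has density $(1+o(1))\sqrt{d/2\pi}\,(1-t^2)^{(d-1)/2}$ on $[-1,1]$.*

The next lemma is the usual determinant argument (see Abbasi-Yadkori et al. 2011).

**Lemma 6.** *Let $K=\lceil C_2d\ln(d/\varepsilon)\rceil$ for a large constant $C_2$, and let $\vartheta^2/(3K)\le u^2\le1/(3K)$. Let $V_0$ be the linear model. At step $l$, suppose the values $\{f(x_l):f\in V_{l-1}\}$ span an interval of length $W_l>\varepsilon/2$. Form $V_l$ by restricting $f(x_l)$ to some interval of length $uW_l$. Then there are fewer than $K$ steps.*

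*Proof.* Suppose there are $K$ steps. Put $\bar x=(x,1)$ and
$$A_l=I+\sum_{i\le l}\frac{\bar x_i\bar x_i^\top}{Ku^2W_i^2}.$$
Let $h$ be the coefficient vector of a difference of two members of $V_l$. Then $\|h\|^2\le2$, and hence $h^\top A_lh\le3$. It follows that $W_l^2\le3\,\bar x_l^\top A_{l-1}^{-1}\bar x_l$. So each step multiplies $\det A_l$ by at least $1+1/(3Ku^2)\ge2$. This gives $2^K\le(1+8/(u\varepsilon)^2)^{d+1}$, which is false for large $C_2$. ∎

**Lemma 7.** *Let $m\ge n_\star$ and $\ln m=d^{o(1)}$, and fix $A>0$. Let $\pi$ be uniform on the sphere of radius $\sqrt d$, and let $\mu\le10e^{d/\ln m}\pi$ be a probability measure. With probability at least $1-m^{-2}$ over $x\sim P_U$, for both signs and all $0\le t\le A\sqrt{\ln n_\star}$,*
$$n_\star^{-o(1)}e^{-t^2/2}\le\mu\{a:\pm\langle a,x\rangle>t\}\le n_\star^{o(1)}e^{-t^2/2}.$$
*The $o(1)$ terms are uniform in $\mu$.*

*Proof.* By symmetry it suffices to treat $z=\langle a,x\rangle$. Fix a small $\beta>0$ and put $h=\beta\sqrt{\ln n_\star}$. Let $t$ range over the finitely many positive multiples of $h$ up to $(A+1)\sqrt{\ln n_\star}$. Put $q_t=e^{-t^2/2}$, and let
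$$F_t(x)=\sup\Big\{\int z\,d\mu':\ \mu'\le\mu/q_t\text{ is a probability measure}\Big\}.$$
This is the mean of $z$ over its top $q_t$ fraction under $\mu$.

*Concentration.* By Jensen's inequality and Lemma 5(c), the mean of each such $\mu'$ has squared norm at most $2\ln(10e^{d/\ln m}/q_t)$. So the squared Lipschitz constant of $F_t$ is $O(d/\ln m+\ln n_\star)$. By Lemma 5(b), $|F_t-\operatorname{med}F_t|\le h$ except with a probability smaller than every fixed power of $1/m$.

*The median.* Jensen's inequality gives $e^{tF_t}\le q_t^{-1}\int e^{tz}\,d\mu$. By Lemma 5(c) applied to the direction of $x$, we get $\mathbb E_Ue^{tF_t}\le e^{t^2}$. Hence $\operatorname{med}F_t\le t+h$.

For each $a$, Lemma 5(d) and $\ln n_\star=o(d)$ give $P_U(z\ge t-h)\ge2q_t$. So with probability at least $q_t\ge m^{-O(1)}$ over $x$, we have $\mu(z\ge t-h)\ge q_t$, and thus $F_t\ge t-h$. Concentration then forces $\operatorname{med}F_t\ge t-2h$.

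*The tails.* With the required probability, $|F_t(x)-t|\le3h$ for all grid points $t$. This gives $\mu(z>t+3h)\le q_t$.

Let $z^*$ be the upper $q_{t+h}$-quantile of $z$ under $\mu$. Then
$$q_tF_t\le q_{t+h}F_{t+h}+(q_t-q_{t+h})\,z^*.$$
Since $q_{t+h}/q_t\le e^{-h^2/2}$, it follows that $z^*\ge t-3h-o(1)$. Hence $\mu(z>t-4h)\ge q_{t+h}$.

By monotonicity between grid points, both claimed bounds hold with factors $n_\star^{\pm O(\beta)}$. Let $\beta\to0$ sufficiently slowly. ∎

## References

Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.

Amani, S., M. Alizadeh, C. Thrampoulidis. 2019. Linear stochastic bandits under safety constraints. *NeurIPS*.

Appel, A., V. Kosoy. 2025. Regret bounds for robust online decision making. *COLT*.

Babb, J., A. Rogatko. 2001. Patient specific dosing in a cancer phase I clinical trial. *Statistics in Medicine* 20.

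Babb, J., A. Rogatko, S. Zacks. 1998. Cancer phase I clinical trials: Efficient dose escalation with overdose control. *Statistics in Medicine* 17.

Blum, M., M. Luby, R. Rubinfeld. 1993. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences* 47.

Cesa-Bianchi, N., G. Lugosi, G. Stoltz. 2005. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory* 51.

Chen, X., Q. Liu, Y. Wang. 2021. Active learning for contextual search with binary feedback. arXiv:2110.01072.

Cosson, R., F. Fusco, A. Gupta, S. Leonardi, R. Paes Leme, M. Russo. 2026. Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615.

Diakonikolas, I., D. Kane, M. Ma. 2024. Active learning of general halfspaces: Label queries vs membership queries. *NeurIPS*.

Dragazis, S., A. Pacchiano. 2026. Safety by design: Realized-cost constraints for contextual bandits with continuous actions. arXiv:2608.26755.

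Eichhorn, B., S. Zacks. 1973. Sequential search of an optimal dosage, I. *Journal of the American Statistical Association* 68.

Klartag, B., O. Regev. 2011. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.

Kosoy, V. 2017. Forecasting using incomplete models. arXiv:1705.04630.

Ledoux, M. 2001. *The Concentration of Measure Phenomenon*. American Mathematical Society.

Liu, A., R. Paes Leme, J. Schneider. 2021. Optimal contextual pricing and extensions. *SODA*.

Lobel, I., R. Paes Leme, A. Vladu. 2018. Multidimensional binary search for contextual decision-making. *Operations Research* 66.

Losalka, A., J. Scarlett. 2023. Benefits of monotonicity in safe exploration with Gaussian processes. *UAI*.

Manski, C. 1985. Semiparametric analysis of discrete response. *Journal of Econometrics* 27.

Nelson, E. 1973. The free Markoff field. *Journal of Functional Analysis* 12.

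Paes Leme, R., C. Podimata, J. Schneider. 2022. Corruption-robust contextual search through density updates. *COLT*. arXiv:2206.07528.

Sakaue, S. 2026. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.

Sridharan, K., S. W. W. Yoo. 2024. Online learning with unknown constraints. arXiv:2403.04033.

Sui, Y., A. Gotovos, J. Burdick, A. Krause. 2015. Safe exploration for optimization with Gaussian processes. *ICML*.
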